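# Permutation Mixtures Under Arbitrary Noise: A Spectral Characterization and Sharp Gaussian Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distance between a shuffled sample of independent, non-identically distributed observations and an i.i.d. sample with the same marginals. This mean-field error underlies empirical Bayes methods and finite de Finetti theorems. Under mild conditions it stays bounded as the sample size grows. However, the known upper and lower bounds do not match in general, and the rate has remained open even for normal means in two or more dimensions.

We determine the worst-case error for every family of distributions, up to a universal constant. The Kullback–Leibler divergence and $\log(1+\chi^2)$ are both equivalent to the largest value of $\sum_{i\ge2}\log\frac1{1-\lambda_i^2}$, where the $\lambda_i$ are the eigenvalues of the posterior-resampling kernel of one observation. The main step is a new permanent inequality, proved by a heat flow along spectral subspaces. We then evaluate the characterization in Gaussian models. The rate is $\Theta_d(\mu^d)$ for normal means in a ball of radius $\mu$ in every dimension $d\ge2$, and $\Theta(M)$ for centered normals with $|\log\sigma|\le M$. This closes the three gaps left for these families by Liang and Han (2026).

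## 1 Introduction

Empirical Bayes methods learn from many related tasks by treating their unknown parameters as independent draws from a common prior. When the parameters are fixed and only their order is random, this is an approximation: they are drawn without replacement, but the learner models them as drawn with replacement. Observation noise hides much of the difference.

This paper determines how much of it remains. Let $\mathcal P$ be a family of distributions on a common space. For $n\ge2$ and $P_1,\dots,P_n\in\mathcal P$, repetitions allowed, define

$$
\mathbb P_n:=\frac1{n!}\sum_{\pi}\bigotimes_{i=1}^nP_{\pi(i)},
\qquad
\mathbb Q_n:=\Big(\frac1n\sum_{j=1}^nP_j\Big)^{\otimes n},
$$

where $\pi$ ranges over permutations. The first law is the *permutation mixture*, and the second is its mean-field approximation. The quantities of interest are

$$
\mathrm{KL}(\mathcal P):=\sup\mathrm{KL}(\mathbb P_n\|\mathbb Q_n),
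\qquad
\chi^2(\mathcal P):=\sup\chi^2(\mathbb P_n\|\mathbb Q_n),
$$

with suprema over all $n$ and all lists $P_1,\dots,P_n$.

The best available bounds use the eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge0$ of an overlap matrix attached to the list. They read

$$
\sup\ \frac12\sum_{i\ge2}\log\frac1{1-\lambda_i^2}
\;\le\;\log\big(1+\chi^2(\mathcal P)\big)\;\le\;
\sup\ \sum_{i\ge2}\log\frac1{1-\lambda_i}.
\tag{1.1}
$$

The upper bound is due to Han and Niles-Weed (2024), and the lower bound to Liang and Han (2026).

Two obstacles separate (1.1) from a sharp answer. The first concerns small eigenvalues. These enter linearly on the right and quadratically on the left, so the two sides can differ by an arbitrarily large factor. The second concerns eigenvalues near one. Earlier work bounds each of them by its own worst case, although these worst cases need not occur for the same list.

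We remove the first obstacle by proving that the left side of (1.1) always has the correct order. For the second, we bound all large eigenvalues together through a spanning tree. In the planar Gaussian model, the cost of the tree is governed by the total depth of the valleys between the modes of the mixture log-density. A curvature argument bounds this total by an area.

### 1.1 Related Work

The comparison of sampling with and without replacement is the basis of finite de Finetti theorems (Diaconis and Freedman, 1980). Its noisy version arises in compound decision theory, where separable rules are compared with permutation-invariant ones (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). Divergence bounds free of $n$ were obtained by Ding (2022) for two-point models and by Tang and Polyanskiy (2023) for finite discrete families.

Han and Niles-Weed (2024) treated general families. They expressed the $\chi^2$ divergence as a permanent and bounded it using complex Gaussians and the arithmetic–geometric mean inequality. We use their representation, and we apply the same inequality after an additional smoothing step.

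Liang and Han (2026) is the closest work. They proved the lower bound in (1.1), related the eigenvalues to Rényi partition diameters through a higher-order Cheeger inequality, and settled the one-dimensional normal mean and Poisson families. Their Corollary 1.6 leaves the following gaps in $\log(1+\chi^2(\mathcal P))$.

| Family | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| $\mathcal N(\theta,I_2)$, $\lVert\theta\rVert\le\mu$ | $\Omega(\mu^2)$ | $O(\mu^2\log\mu)$ | $\Theta(\mu^2)$ |
| $\mathcal N(\theta,I_d)$, $\lVert\theta\rVert\le\mu$, $d\ge3$ | $\Omega_d(\mu^d)$ | $O_d(\mu^d\log\log\mu)$ | $\Theta_d(\mu^d)$ |
| $\mathcal N(0,\sigma^2)$, $\lvert\log\sigma\rvert\le M$ | $\Omega(M)$ | $O(M\log M)$ | $\Theta(M)$ |

The product $\prod_{i\ge2}(1-\lambda_i^2)^{-1/2}$ also appears in the asymptotic approximation of McCullagh (2014) for permanents of doubly stochastic matrices with moderate entries. Our inequality holds for every $n$ and needs no such condition. Carlen, Lieb and Loss (2006) proved a different permanent inequality by a heat flow on the symmetric group. Counting level-set components of a planar function through its second derivatives goes back to Kronrod (1950); see also Polterovich and Sodin (2007). We use a one-sided form of that idea.

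### 1.2 Contributions

First, we bound the divergence of every individual permutation mixture. Theorem 2 gives $1+\chi^2(\mathbb P_n\|\mathbb Q_n)\le\prod_{i\ge2}(1-\lambda_i^2)^{-7}$, with no assumptions on the distributions.

Second, we characterize the worst-case error of an arbitrary family. Theorem 4 determines both $\mathrm{KL}(\mathcal P)$ and $\log(1+\chi^2(\mathcal P))$ up to universal constants. In particular, the two are always of the same order.

Third, we sharpen the general geometric bound of Liang and Han. Proposition 6 removes its iterated logarithm and replaces the $\chi^2$ capacity by a smaller quantity.

Finally, Theorem 7 establishes the three rates in the table, together with the rate at every sample size for normal means with $d\ge2$. Corollary 9 converts the normal mean rate into the exact order of the advantage of joint over separable denoising, averaged over signal-to-noise ratios.

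### 1.3 Organization

Section 2 introduces the overlap matrix and explains the approach. Section 3 states the spectral characterization and its consequences. The three theorems are proved in Appendices A–C.

## 2 Methodology

Let $p_j$ be the density of $P_j$ with respect to a common dominating measure, and put $S:=\sum_jp_j$. Integrals are taken over $\{S>0\}$. The *overlap matrix* is

$$
A_{jl}:=\int\frac{p_jp_l}{S}.
$$

It is the transition matrix of posterior resampling: from label $j$, draw $X\sim P_j$, and then draw a new label from the posterior given $X$ under the uniform prior. The matrix is positive semidefinite and doubly stochastic. We fix real orthonormal eigenvectors $v_1=\mathbf 1/\sqrt n,v_2,\dots,v_n$, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n\ge0$.

The likelihood ratio of $\mathbb P_n$ to $\mathbb Q_n$ is $\frac{n^n}{n!}\sum_\pi\prod_i p_{\pi(i)}(x_i)/S(x_i)$. Expanding its square gives the identity of Han and Niles-Weed (2024):

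$$
1+\chi^2(\mathbb P_n\|\mathbb Q_n)=\frac{n^n}{n!}\operatorname{per}(A).
\tag{2.1}
$$

Our results are expressed through

$$
\ell(\lambda):=\log\frac1{1-\lambda^2},
\qquad
\Lambda(A):=\sum_{i\ge2}\ell(\lambda_i),
\qquad
\Lambda(\mathcal P):=\sup\Lambda(A),
$$

where $\ell(1)=\infty$ and the supremum is again over all lists from $\mathcal P$.

To control small eigenvalues, we write the permanent as $\prod_{i\ge2}(1-\lambda_i)^{-1}$ times a Gaussian average of a function that peaks on a torus in $\mathbb C^n$. The upper bound in (1.1) gains nothing from this average. However, Gaussian noise moves points away from the torus. We show that the resulting decrease cancels the linear term $\sum_{i\ge2}\lambda_i$. To keep the remainder quadratic, we add noise in each eigendirection for a time comparable to its eigenvalue.

To control eigenvalues near one, we read $I-A$ as an estimation error.

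**Lemma 1.** *For $g\in\mathbb R^n$,*

$$
\mathcal E(g):=g^\top(I-A)g=\frac12\sum_{j,l}A_{jl}(g_j-g_l)^2=\int\min_{a\in\mathbb R}\sum_jp_j\,(g_j-a)^2 .
\tag{2.2}
$$

*Moreover, $\operatorname{tr}A\le\int\max_jp_j$.*

*Proof.* The first equality holds because $A$ is symmetric and stochastic. The minimum in (2.2) is attained at $a=\sum_jp_jg_j/S$ and equals $\frac1{2S}\sum_{j,l}p_jp_l(g_j-g_l)^2$. Integrating gives the second equality. Finally, $\sum_jp_j^2/S\le\max_jp_j$. ∎

Thus $\mathcal E(g)/n$ is the minimum mean squared error (MMSE) for estimating $g_J$ from $X\sim P_J$, with $J$ uniform. Revealing side information about $J$ can only decrease it. Restricting the integral, or replacing the $p_j$ by smaller nonnegative functions, also decreases it.

*Erasure illustration.* Let $\mathcal P$ consist of the laws $(1-\varepsilon)\delta_*+\varepsilon\delta_a$ for $a=1,\dots,k$, where $k\ge2$ and $\varepsilon\le1/2$. If the list contains $k'$ distinct symbols, the nonzero eigenvalues after $\lambda_1$ are $k'-1$ copies of $\varepsilon$. The two sides of (1.1) are then of order $k\varepsilon^2$ and $k\varepsilon$. At $\varepsilon=k^{-1/2}$, the upper bound allows $\chi^2(\mathcal P)$ to be exponential in $\sqrt k$. The results below show that it is bounded.

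## 3 Spectral Characterization and Sharp Divergence Bounds

We begin with a single list, then take the worst case over a family, and finally specialize to Gaussian models.

**Theorem 2.** *For every $n\ge2$ and all $P_1,\dots,P_n$,*

$$
\log\big(1+\chi^2(\mathbb P_n\|\mathbb Q_n)\big)
\le\Lambda(A)+2\sum_{i\ge2}\lambda_i^2+4\lambda_2^2
\le7\Lambda(A).
\tag{3.1}
$$

*Moreover, $\chi^2(\mathbb P_n\|\mathbb Q_n)\ge\frac12\sum_{i\ge2}\lambda_i^2$.*

**Remark 3.** Along any sequence of lists, the $\chi^2$ divergence tends to zero if and only if $\sum_{i\ge2}\lambda_i^2$ does. If $\lambda_2$ stays away from one, the divergence is bounded if and only if that sum is bounded. We have not optimized the constant $7$. It cannot be below $1$, since $\chi^2=\lambda_2^2$ when $n=2$.

The proof does not use the signs of the entries of $A$. It therefore applies to $(BB^\top)^{1/2}$ and $(B^\top B)^{1/2}$ for any doubly stochastic matrix $B$, with singular values $1=s_1\ge\dots\ge s_n$. Combining the singular value decomposition with the inequality $\operatorname{per}(XY)^2\le\operatorname{per}(XX^\top)\operatorname{per}(Y^\top Y)$ of Marcus and Newman (1962) gives

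$$
\operatorname{per}(B)\le\frac{n!}{n^n}\prod_{i\ge2}(1-s_i^2)^{-7}.
$$

In the worst case over a family, (3.1) can be reversed, even for the smaller KL divergence.

**Theorem 4.** *For every family $\mathcal P$,*

$$
\frac14\Lambda(\mathcal P)\le\mathrm{KL}(\mathcal P)\le\log\big(1+\chi^2(\mathcal P)\big)\le7\Lambda(\mathcal P).
\tag{3.2}
$$

**Remark 5.** The nonzero spectrum of $A$ depends only on the empirical distribution of the list. Hence $\Lambda(\mathcal P)$ is an optimization over priors for a single observation, like a channel capacity, and involves no permutations. For $\chi^2$ alone, (1.1) gives the better lower constant $1/2$.

We next bound $\Lambda(\mathcal P)$ geometrically. Let $D_{1/2}(P,Q):=-2\log\int\sqrt{pq}$. Following Liang and Han (2026), let $\mathsf D_k(\mathcal P)$ be the infimum, over partitions of $\mathcal P$ into at most $k$ classes, of the largest $D_{1/2}$-diameter of a class. Put

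$$
\mathsf C_2(\mathcal P):=\sup\sum_{i\ge2}\lambda_i^2\;\le\;\sup\,(\operatorname{tr}A-1).
$$

The right side is at most the $\chi^2$ capacity $\mathsf C$ of the family, that is, the largest $\chi^2$-information between a parameter and one observation.

**Proposition 6.** *For every list from $\mathcal P$ and $1\le k<n$, we have $1-\lambda_{k+1}\ge e^{-\mathsf D_k(\mathcal P)}$. Consequently,*

$$
\Lambda(\mathcal P)\le2\mathsf C_2(\mathcal P)+\sum_{1\le k\le2\mathsf C_2(\mathcal P)}\mathsf D_k(\mathcal P).
\tag{3.3}
$$

*Proof.* Split the labels into at most $k$ classes $I$, each of diameter at most $D$. Let $A^I$ be the overlap matrix of the sublist $I$. By Cauchy–Schwarz, for $j,l\in I$,

$$
A^I_{jl}\ge\frac1{|I|}\Big(\int\sqrt{p_jp_l}\Big)^2\ge\frac{e^{-D}}{|I|}.
$$

Allowing a separate value of $a$ for each class decreases (2.2). With $\bar g_I$ denoting the class mean, this gives

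$$
\mathcal E(g)\ge\frac12\sum_I\sum_{j,l\in I}A^I_{jl}(g_j-g_l)^2\ge e^{-D}\sum_I\sum_{j\in I}(g_j-\bar g_I)^2 .
$$

The class means vanish on a subspace of codimension at most $k$, so the first claim follows from the Courant–Fischer theorem.

At most $2\mathsf C_2$ indices $i\ge2$ have $\lambda_i^2>1/2$. For these, $\ell(\lambda_i)\le-\log(1-\lambda_i)\le\mathsf D_{i-1}$. For the others, $\ell(\lambda_i)\le2\lambda_i^2$. ∎

Theorem 1.3 of Liang and Han (2026) bounds $\log(1+\chi^2(\mathcal P))$ by a constant times

$$
\sum_{k\le\lfloor\mathsf C\rfloor+1}\mathsf D_k+(\mathsf C+1)\log_+\log\mathsf C,
\qquad \log_+x:=\log\max(x,e).
$$

Since $\mathsf D_k$ is nonincreasing, (3.2) and (3.3) imply this bound without the factor $\log_+\log\mathsf C$. That is enough for normal means with $d\ge3$. For planar means and for normal variances, the sum of diameters is harmonic and still loses a logarithm. The next theorem removes that loss too.

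**Theorem 7.** *Let $\mu,M\ge1$, and define*

$$
\mathcal G_{d,\mu}:=\{\mathcal N(\theta,I_d):\|\theta\|\le\mu\},
\qquad
\mathcal V_M:=\{\mathcal N(0,\sigma^2):|\log\sigma|\le M\}.
$$

*(i) For every $d\ge1$, both $\mathrm{KL}(\mathcal G_{d,\mu})$ and $\log(1+\chi^2(\mathcal G_{d,\mu}))$ are $\Theta_d(\mu^{\max(2,d)})$.*

*(ii) Both $\mathrm{KL}(\mathcal V_M)$ and $\log(1+\chi^2(\mathcal V_M))$ are $\Theta(M)$.*

*(iii) For $d\ge2$ and $n\ge2$,*

$$
\max_{2\le m\le n}\ \sup_{P_1,\dots,P_m\in\mathcal G_{d,\mu}}\log\big(1+\chi^2(\mathbb P_m\|\mathbb Q_m)\big)=\Theta_d\big(\min(n,\mu^d)\big).
$$

**Remark 8.** The $\chi^2$ rate for $d=1$ and the $\chi^2$ lower bounds in (i) and (ii) are due to Liang and Han (2026). In one dimension they also found an intermediate regime of order $\mu\sqrt{\log n}$. Part (iii) shows that no such regime exists when $d\ge2$.

We end with a consequence for denoising. Let $\vartheta$ be a uniformly random permutation of $\theta_1,\dots,\theta_n\in\mathbb R^d$, and observe $X_i^\gamma=\vartheta_i+\gamma^{-1/2}Z_i$ with independent standard Gaussian $Z_i$. Put

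$$
\Delta(\gamma):=\sum_{i=1}^n\Big(\mathbb E\big\|\vartheta_i-\mathbb E[\vartheta_i\mid X_i^\gamma]\big\|^2-\mathbb E\big\|\vartheta_i-\mathbb E[\vartheta_i\mid X^\gamma]\big\|^2\Big).
$$

This is the difference in total risk between the best separable rule and the best permutation-invariant rule (Greenshtein and Ritov, 2009).

**Corollary 9.** *For $\mu\ge1$,*

$$
\sup_n\ \sup_{\|\theta_j\|\le\mu}\int_0^1\Delta(\gamma)\,d\gamma=\Theta_d\big(\mu^{\max(2,d)}\big).
$$

*Proof.* For a square-integrable input to a Gaussian channel, the derivative of mutual information in $\gamma$ is half the MMSE (Guo, Shamai and Verdú, 2005). We integrate the difference of two MMSEs, as Aghapour, Bayraktar and Cohen (2026) do for conditional and unconditional denoisers. This gives

$$
\frac12\int_0^1\Delta(\gamma)\,d\gamma=\sum_iI(\vartheta_i;X_i^1)-I(\vartheta;X^1)=\mathrm{KL}(\mathbb P_n\|\mathbb Q_n).
$$

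The last equality holds because the noise entropies cancel. Now apply Theorem 7(i). ∎

## Appendix A. Proof of Theorem 2

The proof has three steps. We first build a supersolution of the heat equation that remains valid when noise is added along an arbitrary subspace. We then write the permanent as a Gaussian average of the initial value of this supersolution. Finally, we run the flow along the spectral subspaces of $A$ and integrate out the leading direction.

We write $\mathcal{CN}(0,K)$ for the circular complex Gaussian law with $\mathbb E\,ww^*=K$, and $\partial,\bar\partial$ for Wirtinger derivatives. For $t\ge0$, let

$$
c=c(t):=\frac{e^{2t}-1}2,
\qquad\text{so that}\qquad c'=1+2c.
$$

For $w\in\mathbb C^n$, define

$$
R_j:=\frac{|w_j|^2+c}{1+c},
\qquad
G_t(w):=\prod_{j=1}^nR_je^{1-R_j}.
$$

**Lemma 10.** *Let $(\Pi_t)_{0\le t\le T}$ be a piecewise constant family of real orthogonal projections, and let $\eta\sim\mathcal{CN}(0,\int_0^T\Pi_t\,dt)$. Then, for every $w\in\mathbb C^n$,*

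$$
\mathbb E\,G_0(w+\eta)\le\exp\Big(-\int_0^T(1-4t)\operatorname{tr}\Pi_t\,dt\Big)\,G_T(w).
$$

*Proof.* Fix $t>0$ and one coordinate. Put $r=|w_j|^2$ and $h=\log R_j+1-R_j$. As a function of $r$,

$$
h_r=\frac{1-r}{(1+c)(r+c)}.
$$

Using $|\partial h|^2=rh_r^2$ and $\partial\bar\partial h=(rh_r)_r$, we obtain

$$
\partial_th=\frac{(1+2c)(1-r)^2}{(1+c)^2(r+c)},
\qquad
|\partial h|^2=\frac{r(1-r)^2}{(1+c)^2(r+c)^2},
\qquad
\partial\bar\partial h=\frac c{(r+c)^2}-\frac1{1+c}.
$$

It follows that

$$
\partial_th-|\partial h|^2=\frac{(1-r)^2}{(1+c)^2(r+c)}\Big(2c+\frac c{r+c}\Big)\ge0.
\tag{A.1}
$$

Subtract $\partial\bar\partial h$ and use $(1+c)^2-(1-r)^2=(r+c)(2+c-r)$. This gives

$$
\partial_th-|\partial h|^2-\partial\bar\partial h
=\frac1{(1+c)^2}\Big(1-\frac{2c\,r(1-r)}{r+c}\Big)
\ge\frac{1-2c}{(1+c)^2}\ge1-4t.
\tag{A.2}
$$

For the last step, note that $t=\frac12\log(1+2c)\ge\frac c{1+c}$, so $1-4t\le\frac{1-2c-3c^2}{(1+c)^2}$.

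A convex combination of (A.1) and (A.2) shows that, for every $q\in[0,1]$,

$$
\partial_th-|\partial h|^2-q\,\partial\bar\partial h\ge q(1-4t).
\tag{A.3}
$$

Let $L_t:=\sum_{j,l}(\Pi_t)_{jl}\partial_j\bar\partial_l$. Since $0\preceq\Pi_t\preceq I$,

$$
\frac{L_tG_t}{G_t}\le\sum_j(\Pi_t)_{jj}\,\partial\bar\partial h(w_j)+\sum_j|\partial h(w_j)|^2 .
$$

Applying (A.3) with $q=(\Pi_t)_{jj}$ and summing over $j$ yields

$$
(\partial_t-L_t)G_t\ge(1-4t)(\operatorname{tr}\Pi_t)\,G_t .
$$

Now let $\eta_t\sim\mathcal{CN}(0,\int_t^T\Pi_s\,ds)$ and $H(t):=\mathbb E\,G_t(w+\eta_t)$. The function $G$ is smooth with bounded derivatives on $[0,T]\times\mathbb C^n$. Hence $H$ is continuous, and outside finitely many times,

$$
H'(t)=\mathbb E\big[(\partial_t-L_t)G_t(w+\eta_t)\big]\ge(1-4t)(\operatorname{tr}\Pi_t)H(t).
$$

Integrating this inequality and using $H(T)=G_T(w)$ proves the lemma. ∎

**Proof of Theorem 2.** Let $z\sim\mathcal{CN}(0,1)$ and $\zeta_i\sim\mathcal{CN}(0,\lambda_i)$ be independent. Set $\xi=\sum_{i\ge2}\zeta_iv_i$ and $w=zv_1+\xi$. Then $w\sim\mathcal{CN}(0,A)$, and Wick's formula gives

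$$
\operatorname{per}(A)=\mathbb E\prod_j|w_j|^2 .
\tag{A.4}
$$

*Lower bound.* Expand the product in powers of $z$, which are orthogonal. With $e_k$ denoting the elementary symmetric polynomials, (2.1) becomes

$$
1+\chi^2(\mathbb P_n\|\mathbb Q_n)=\sum_{k=0}^n\frac{n^k(n-k)!}{n!}\,\mathbb E|e_k(\xi)|^2 .
$$

The term $k=0$ equals one. Since $\sum_j\xi_j=0$, we have $e_2(\xi)=-\frac12\sum_{i\ge2}\zeta_i^2$, and so $\mathbb E|e_2(\xi)|^2=\frac12\sum_{i\ge2}\lambda_i^2$. The coefficient of this term is at least one, which proves the lower bound.

*Change of measure.* For the upper bound we may assume $\lambda_2<1$. Put $\kappa_i:=\lambda_i/(1-\lambda_i)$ for $i\ge2$. By orthogonality,

$$
\prod_j|w_j|^2=e^{-n}\,G_0(w)\,\exp\Big(|z|^2+\sum_{i\ge2}|\zeta_i|^2\Big).
$$

Multiplying the law $\mathcal{CN}(0,\lambda_i)$ by $e^{|\zeta_i|^2}$ gives $(1-\lambda_i)^{-1}$ times the law $\mathcal{CN}(0,\kappa_i)$. Multiplying the law of $z$ by $e^{|z|^2}$ gives $dz/\pi$, where $dz$ is planar Lebesgue measure. Therefore (A.4) becomes

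$$
\operatorname{per}(A)=e^{-n}\prod_{i\ge2}\frac1{1-\lambda_i}\int_{\mathbb C}\mathbb E\,G_0(zv_1+\xi')\,\frac{dz}\pi,
\qquad
\xi'\sim\mathcal{CN}\Big(0,\sum_{i\ge2}\kappa_iv_iv_i^\top\Big).
\tag{A.5}
$$

*Heat flow.* Let $t_i:=\min(\kappa_i,1/4)$ and $T:=t_2$. For $0\le t\le T$, define

$$
\Pi_t:=v_1v_1^\top+\sum_{i\ge2:\ t_i>t}v_iv_i^\top .
$$

Take $\eta$ as in Lemma 10, and let $\xi''\sim\mathcal{CN}(0,\sum_{i\ge2}(\kappa_i-t_i)v_iv_i^\top)$ be independent of it. Then $\xi''+\eta$ has the law of $\xi'$ plus an independent Gaussian multiple of $v_1$. Lebesgue measure is translation invariant, so we may replace $\xi'$ by $\xi''+\eta$ in (A.5).

Write $a(t):=t-2t^2$. Lemma 10 bounds the integral in (A.5) by

$$
\exp\Big(-a(T)-\sum_{i\ge2}a(t_i)\Big)\ \mathbb E\int_{\mathbb C}G_T(zv_1+\xi'')\,\frac{dz}\pi .
\tag{A.6}
$$

*The leading direction.* Since $\xi''\perp v_1$, the mean of the $R_j$ at the point $zv_1+\xi''$ is

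$$
\bar R=\frac{(|z|^2+\|\xi''\|^2)/n+c(T)}{1+c(T)}.
$$

The arithmetic–geometric mean inequality gives $G_T\le(\bar Re^{1-\bar R})^n$. Changing variables from $|z|^2$ to $\bar R$, we find

$$
\int_{\mathbb C}G_T(zv_1+\xi'')\,\frac{dz}\pi
\le n\big(1+c(T)\big)\int_0^\infty(Re^{1-R})^n\,dR
=\big(1+c(T)\big)\frac{e^nn!}{n^n}.
\tag{A.7}
$$

Combining (2.1) with (A.5)–(A.7),

$$
\log\big(1+\chi^2(\mathbb P_n\|\mathbb Q_n)\big)
\le\sum_{i\ge2}\Big(\log\frac1{1-\lambda_i}-a(t_i)\Big)+\log\big(1+c(T)\big)-a(T).
$$

The function $a$ increases up to its global maximum at $1/4$, and $\kappa_i\ge\lambda_i$. Hence $a(t_i)\ge a(\lambda_i)$. Also,

$$
\log\frac1{1-\lambda_i}=\ell(\lambda_i)+\log(1+\lambda_i)\le\ell(\lambda_i)+\lambda_i .
$$

Each summand is therefore at most $\ell(\lambda_i)+2\lambda_i^2$.

Finally, $1+c(T)=e^T\cosh T$ and $T\le\frac54\lambda_2$. Thus

$$
\log\big(1+c(T)\big)-a(T)=\log\cosh T+2T^2\le\tfrac52T^2\le4\lambda_2^2 .
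$$

This proves the first inequality in (3.1). The second follows from $\lambda^2\le\ell(\lambda)$. ∎

## Appendix B. Proof of Theorem 4

The second inequality in (3.2) is Jensen's inequality, and the third is Theorem 2. For the first, we repeat a list many times and compare the Gaussian limits of linear statistics under the two laws. Han and Niles-Weed (2024) used one such statistic to obtain a bound involving $\lambda_2$. Here we use one for each eigenvector.

**Proof of Theorem 4.** Fix $P_1,\dots,P_n$. For each $i\ge2$ with $\lambda_i>0$, define the bounded function

$$
\psi_i:=\frac1{\sqrt{\lambda_i}}\cdot\frac{\sum_jv_i(j)\,p_j}{S}.
$$

The definition of $A$ gives

$$
\int\psi_iS=0,
\qquad
\int\psi_i\psi_lS=\delta_{il},
\qquad
\int\psi_ip_j=\sqrt{\lambda_i}\,v_i(j).
\tag{B.1}
$$

Repeat each $P_j$ exactly $m$ times, and consider the vector statistic

$$
Y_m:=m^{-1/2}\sum_{b=1}^{mn}\psi(X_b).
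$$

Under $\mathbb Q_{mn}$, the observations are i.i.d. with density $S/n$. By (B.1) and the central limit theorem, $Y_m$ converges weakly to $\mathcal N(0,I)$.

The statistic is symmetric, so its law under $\mathbb P_{mn}$ can be computed from $m$ independent draws from each $P_j$. It has mean zero and covariance

$$
\sum_j\operatorname{Cov}_{P_j}(\psi_i,\psi_l)=\delta_{il}-\sqrt{\lambda_i\lambda_l}\,\langle v_i,v_l\rangle=(1-\lambda_i)\delta_{il}.
$$

It therefore converges weakly to $\mathcal N(0,\operatorname{diag}(1-\lambda_i))$.

By data processing and joint lower semicontinuity of KL divergence under weak convergence,

$$
\mathrm{KL}(\mathcal P)\ge\frac12\sum_{i\ge2}\Big(\log\frac1{1-\lambda_i}-\lambda_i\Big)
=\frac12\sum_{i\ge2}\sum_{k\ge2}\frac{\lambda_i^k}k
\ge\frac14\Lambda(A).
$$

The last step keeps only the even powers. If some $\lambda_i=1$ with $i\ge2$, the two limits are mutually singular and all these quantities are infinite. Taking the supremum over lists completes the proof. ∎

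## Appendix C. Proof of Theorem 7

By Theorem 4, parts (i) and (ii) reduce to estimates of $\Lambda$. The main work is the upper bound for planar means and for variances. In both cases we restrict the integral in (2.2) to a randomly shifted grid. Lemma 11 then bounds all large eigenvalues at once by the weight of one spanning tree of the grid. For variances, a path is a suitable tree. For planar means we take a minimum spanning tree and control its weight with Lemma 12.

Let $q=(q_{jz})$ be a nonnegative matrix with $n$ rows and positive column sums. Define

$$
m_z:=\sum_jq_{jz},
\qquad
c_{zz'}:=\sum_j\min(q_{jz},q_{jz'}),
\qquad
\mathcal F_q(g):=\sum_z\min_a\sum_jq_{jz}(g_j-a)^2 .
$$

For a spanning tree $\mathcal T$ on the columns, put

$$
\tau(q,\mathcal T):=\frac{\big(\sum_zm_z\big)\prod_{zz'\in\mathcal T}c_{zz'}}{\prod_zm_z}.
$$

**Lemma 11.** *Let $q$ be a random matrix of this kind, with at most $k$ columns and all row sums at least $\rho\in(0,1]$. Suppose that $\mathbb E\,\mathcal F_q(g)\le\mathcal E(g)$ for every $g$. Suppose also that every realization has a spanning tree with degrees at most $8$ and $\tau(q,\mathcal T)\ge e^{-K}$. Then*

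$$
\Lambda(A)\le\Big(1+2\log\frac2\rho\Big)\operatorname{tr}A+k\log16+K .
$$

*Proof.* Fix a realization, with $k'\le k$ columns, and its tree. The minimizers $u_z=\sum_jq_{jz}g_j/m_z$ depend linearly on $g$. Write

$$
\|u\|_m^2:=\sum_zm_zu_z^2,
\qquad
\mathcal D(u):=\sum_{zz'\in\mathcal T}c_{zz'}(u_z-u_{z'})^2 .
$$

We have $(u_z-u_{z'})^2\le2(g_j-u_z)^2+2(g_j-u_{z'})^2$. Multiply by $\min(q_{jz},q_{jz'})$ and sum over $j$ and over edges. The degree bound gives the first inequality below, and the row-sum bound gives the second:

$$
\mathcal D(u)\le16\,\mathcal F_q(g),
\qquad
\rho\|g\|^2\le\sum_{j,z}q_{jz}g_j^2=\mathcal F_q(g)+\|u\|_m^2 .
\tag{C.1}
$$

Let $0=\nu_1<\nu_2\le\dots\le\nu_{k'}$ be the eigenvalues of $\mathcal D$ relative to $\|\cdot\|_m^2$. They are at most $16$, because $c_{zz'}\le\min(m_z,m_{z'})$. The product of the nonzero ones is the sum of the principal minors of order $k'-1$ of $\operatorname{diag}(m)^{-1}\mathcal D$. By the matrix-tree theorem, it equals $\tau(q,\mathcal T)$.

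Let $0=\phi_1\le\dots\le\phi_n$ be the eigenvalues of $\mathcal F_q$. For $2\le i\le\min(n,k')$, require $u$ to be $m$-orthogonal to the first $i-1$ eigenvectors of $\mathcal D$. This imposes at most $i-1$ linear conditions on $g$, and under them (C.1) gives

$$
\rho\|g\|^2\le(1+16/\nu_i)\,\mathcal F_q(g).
$$

By Courant–Fischer, $\phi_i\ge\frac\rho2\cdot\frac{\nu_i}{16}$. For $i>k'$, imposing $u=0$ gives $\phi_i\ge\rho$.

Let $W$ be the span of the $v_i$ with $i\ge2$ and $\lambda_i>1/2$. Its dimension $r$ is at most $2\operatorname{tr}A$. Since $W\perp\mathbf 1$ and $\mathcal F_q(\mathbf 1)=0$, eigenvalue interlacing yields

$$
\det(\mathcal F_q|_W)\ge\prod_{i=2}^{r+1}\phi_i
\ge\Big(\frac\rho2\Big)^r\prod_{i=2}^{k'}\frac{\nu_i}{16}
\ge\Big(\frac\rho2\Big)^r16^{-k}e^{-K}.
$$

The space $W$ does not depend on $q$, and $\log\det$ is monotone and concave. The same lower bound therefore holds for $\det(\mathcal E|_W)=\prod_{i=2}^{r+1}(1-\lambda_i)$. To finish, use $\ell(\lambda)\le-\log(1-\lambda)$ for these eigenvalues, and $\ell(\lambda)\le2\lambda^2\le\lambda$ for those at most $1/2$. ∎

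**Lemma 12.** *Let $V:\mathbb R^2\to\mathbb R$ be smooth, with $\nabla^2V\preceq I$ and $V(x)\to\infty$ as $\|x\|\to\infty$. Let $\beta(t)$ be the number of connected components of $\{V<t\}$. Then, for every $T$,*

$$
\int_{-\infty}^T\beta(t)\,dt\le\frac1{2\pi}\operatorname{Area}\{V<T\}.
$$

*Proof.* By Sard's theorem, almost every $t$ is a regular value. For such $t$, each component of $\{V<t\}$ has its own outer boundary. This is a smooth Jordan curve in $\{V=t\}$ along which $\nabla V$ points outward. If $e$ is its unit tangent, its signed curvature is

$$
\frac{e^\top\nabla^2V\,e}{\|\nabla V\|}\le\frac1{\|\nabla V\|}.
$$

The signed curvature of each such curve integrates to $2\pi$. Hence

$$
2\pi\beta(t)\le\int_{\{V=t\}}\frac{ds}{\|\nabla V\|}.
$$

Integrate over $t<T$ and apply the coarea formula. ∎

**Proof of Theorem 7.** Throughout, $C$ denotes a universal constant and $C_d$ a constant depending only on $d$. For means $\theta_1,\dots,\theta_n$ in the ball of radius $\mu$, Lemma 1 gives

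$$
\operatorname{tr}A\le(2\pi)^{-d/2}\int e^{-(\|x\|-\mu)_+^2/2}\,dx\le C_d\mu^d .
\tag{C.2}
$$

*Upper bound for means, $d\ne2$.* The Rényi divergence $D_{1/2}$ between two members of $\mathcal G_{d,\mu}$ is $\|\theta-\theta'\|^2/4$. Dividing $[-\mu,\mu]^d$ into $\lfloor k^{1/d}\rfloor^d$ equal cubes gives $\mathsf D_k\le C_d\mu^2k^{-2/d}$. Proposition 6 and (C.2) now yield $\Lambda(\mathcal G_{d,\mu})\le C_d\mu^{\max(2,d)}$.

*Upper bound for means, $d=2$.* Define

$$
V(x):=-\log\Big(\frac1n\sum_je^{-\|x-\theta_j\|^2/2}\Big),
\qquad
w_j(x):=\frac{p_j(x)}{S(x)},
\qquad
\bar\theta(x):=\sum_jw_j(x)\theta_j .
$$

Differentiation gives $\nabla^2V=I-\operatorname{Cov}_{w(x)}(\theta)\preceq I$. Also,

$$
\tfrac12(\|x\|-\mu)_+^2\le V(x)\le\tfrac12(\|x\|+\mu)^2 .
\tag{C.3}
$$

Let $B=\lceil\mu\rceil+1$, and let $U$ be uniform on $[0,1)^2$. Index the columns by the grid $\mathcal Z=U+\{-B,\dots,B\}^2$, which has $k\le C\mu^2$ points, and set $q_{jz}=p_j(z)$. Averaging over $U$ recovers the integral (2.2) over a square, so $\mathbb E\,\mathcal F_q\le\mathcal E$.

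The convex hull of $\mathcal Z$ contains every $\theta_j$. Each mean is thus within $1/\sqrt2$ of a grid point, and the row sums are at least $\rho=e^{-1/4}/(2\pi)$.

Join two grid points when they are corners of a common unit square. This graph has degrees at most $8$. Give the edge $zz'$ the weight $\max(V(z),V(z'))$, and let $\mathcal T$ be a minimum spanning tree. By Lemma 11 and (C.2), it suffices to prove that $-\log\tau(q,\mathcal T)\le C\mu^2$.

The symmetrized KL divergence between the posteriors $w(z)$ and $w(z')$ is

$$
J_{zz'}=\langle z'-z,\ \bar\theta(z')-\bar\theta(z)\rangle\ge0 .
$$

The Bretagnolle–Huber inequality $\sum_j\min(w_j,w_j')\ge\frac12e^{-\mathrm{KL}(w\|w')}$ therefore gives

$$
c_{zz'}\ge\tfrac12\min(m_z,m_{z'})\,e^{-J_{zz'}} .
$$

Since $m_z=\frac n{2\pi}e^{-V(z)}$, and the common factor $\frac{n}{2\pi}$ cancels in $\tau$, we obtain

$$
-\log\tau(q,\mathcal T)\le k\log2+\sum_{zz'\in\mathcal T}J_{zz'}+\mathcal B,
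\tag{C.4}
$$

where

$$
\mathcal B:=\sum_{zz'\in\mathcal T}\max\big(V(z),V(z')\big)-\sum_{z\in\mathcal Z}V(z)+\min_{z\in\mathcal Z}V(z).
$$

The edges of the full graph lie on at most $C\mu$ horizontal, vertical and diagonal lines. Along each line the terms $J_{zz'}$ telescope, with sum at most $2\sqrt2\,\mu$ because $\|\bar\theta\|\le\mu$. All terms are nonnegative, so the sum over the tree in (C.4) is at most $C\mu^2$.

It remains to bound $\mathcal B$. Let $N(t)$ be the number of components of the subgraph induced by $\{z:V(z)\le t\}$. The edges of a minimum spanning tree with weight at most $t$ form a maximal spanning forest of this subgraph. Hence $N(t)$ is the number of its vertices minus the number of those edges. With $T:=\max_{\mathcal Z}V$, integration gives

$$
\mathcal B=\int_{\min_{\mathcal Z}V}^T\big(N(t)-1\big)\,dt .
\tag{C.5}
$$

We claim that two grid points in the same component of $\{V<t\}$ are joined by a graph path whose vertices satisfy $V<t+1/4$.

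To see this, join them by a continuous path in $\{V<t\}$ and project the path onto the convex hull of $\mathcal Z$. Projection does not increase the distance to any $\theta_j$, so it does not increase $V$. Because the projected path is connected, there is a chain of closed grid squares from one endpoint to the other in which consecutive squares share a point $x$ of the path.

Such a point is a convex combination $\sum_za_zz$ of the corners common to the two squares. Concavity of $V(x)-\|x\|^2/2$ gives

$$
\sum_za_zV(z)\le V(x)+\frac12\sum_za_z\|z-x\|^2<t+\frac14 .
$$

Some common corner therefore has $V<t+1/4$. Successive corners chosen in this way lie in one square, so they are equal or adjacent. This proves the claim.

By the claim, at most $\beta(t-1/4)$ of the components counted by $N(t)$ contain a vertex with $V<t-1/4$. Therefore

$$
N(t)\le\beta(t-\tfrac14)+\#\{z\in\mathcal Z:\ t-\tfrac14\le V(z)\le t\}.
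$$

By (C.3), we have $T\le C\mu^2$, and $\{V<T\}$ lies in the disk of radius $\mu+\sqrt{2T}$. Lemma 12 and (C.5) give

$$
\mathcal B\le\tfrac12\big(\mu+\sqrt{2T}\big)^2+\tfrac k4\le C\mu^2 .
$$

Together with (C.4), this proves $\Lambda(\mathcal G_{2,\mu})\le C\mu^2$.

*Upper bound for variances.* The densities are even, so passing from $X$ to $\log|X|$ leaves $A$ unchanged. With $\theta_j=\log\sigma_j\in[-M,M]$, the new densities are $f(y-\theta_j)$, where

$$
f(y)=\sqrt{2/\pi}\,\exp\big(y-e^{2y}/2\big).
$$

This function is unimodal, so Lemma 1 gives $\operatorname{tr}A\le1+2M\max f\le CM$. Moreover, $f(y)\ge c_0e^y$ for $y\le0$, where $c_0=\sqrt{2/(\pi e)}$.

Let $U$ be uniform on $[0,1)$. Index the columns by the points of $U-M-1+\{0,1,2,\dots\}$ that do not exceed $\max_j\theta_j$. There are at most $2M+2$ of them. Set

$$
q_{jz}:=c_0\,e^{z-\theta_j}\,\mathbf 1\{z\le\theta_j\}\le f(z-\theta_j).
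$$

Then $\mathbb E\,\mathcal F_q\le\mathcal E$, the column sums are positive, and the row sums are at least $c_0/e$.

Let $\mathcal T$ be the path through consecutive points. By construction $c_{z,z+1}=m_{z+1}/e$, so $\tau(q,\mathcal T)\ge e^{-(2M+1)}$. Lemma 11 gives $\Lambda(\mathcal V_M)\le CM$.

*Lower bounds.* For any list and $j\ne l$,

$$
A_{jl}\le\int\frac{p_jp_l}{p_j+p_l}\le\frac12\,e^{-D_{1/2}(P_j,P_l)/2}.
\tag{C.6}
$$

Consider a list of two distributions at Rényi divergence $D\ge1$. It has $\lambda_2=1-2A_{12}\ge1-e^{-D/2}$, so $\Lambda(A)\ge D/C$. Two antipodal means give $D=\mu^2$. The two extreme variances give $D=\log\cosh(2M)\ge M$. This completes (ii), and (i) for $d\le2$.

For general $d$, choose $L=L(d)$ so that

$$
\frac12\sum_{x\in L\mathbb Z^d\setminus\{0\}}e^{-\|x\|^2/8}\le0.1 .
$$

Let $m_0\ge\mu^d/C_d$ be the number of points of $L\mathbb Z^d$ in the ball of radius $\mu$. By (C.6), every list of distinct lattice points has $A_{jj}\ge0.9$. If $m_0\ge2$, using all the points gives

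$$
\Lambda(A)\ge\operatorname{tr}A^2-1\ge0.81\,m_0-1\ge0.3\,m_0 .
$$

If $m_0=1$, then $\mu<L$ and the two-point bound suffices. This completes (i).

*Finite sample size.* A stochastic matrix has permanent at most one, so (2.1) gives $\log(1+\chi^2(\mathbb P_m\|\mathbb Q_m))\le m$. Together with (i), this proves the upper bound in (iii).

If $m_0\ge2$, take $m=\min(n,m_0)$ distinct lattice points. Then

$$
1+\chi^2(\mathbb P_m\|\mathbb Q_m)\ge\frac{m^m}{m!}\prod_jA_{jj}\ge2^{m-1}(0.9)^m\ge(1.2)^m .
$$

If $m_0=1$, then $\min(n,\mu^d)\le L^d$, and two antipodal means give a divergence bounded away from zero by Theorem 2. This proves (iii). ∎
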